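\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\F}{\mathbb F}
\newcommand{\M}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\edim}{edim}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\asin}{asin}
\DeclareMathOperator{\acos}{acos}
\DeclareMathOperator{\asinh}{asinh}
\DeclareMathOperator{\acosh}{acosh}

\title{Finite Sign-Rank Forces Analytic Features:\\
Classifiers in Mixed-Curvature Spaces Cannot Be Linearized}
\author{Claude}
\date{Autonomous unpublished manuscript}

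\begin{document}
\maketitle

\begin{abstract}
The sign-rank of a family of classifiers is the least dimension in which data points and parameters can be encoded so that every label is the sign of an inner product. The encodings are arbitrary and may depend on the sample. We characterize this dimension, locally, for every family defined by a real-analytic function. First, we prove that if such a family has sign-rank at most $r$, then near a generic point of its decision boundary it is linear in $r$ \emph{analytic} features. The same holds if the family is merely a Boolean combination of boundedly many families of sign-rank $r$. Second, we turn this into a test that involves only derivatives of the decision function. Third, we determine which linear classifiers in products of Euclidean, spherical, and hyperbolic spaces reduce to Euclidean ones. Whenever two curvature signs are present, no bounded ensemble of Euclidean linear classifiers, in any fixed dimension, reproduces their labels on all finite samples, although their Vapnik-Chervonenkis dimension is finite. For classifiers defined by the Riemannian logarithm, this is true in every product that is not itself a space form.
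\end{abstract}

\section{Introduction}
Hyperbolic spaces represent hierarchies in few dimensions \citep{nickel}, and products of hyperbolic, spherical, and Euclidean spaces do the same for data of mixed structure \citep{gu}. Learning from such representations requires a notion of linear classifier. In a single space of constant curvature, the natural decision boundaries are hyperplane sections of the standard model \citep{ganea,cho}, so the classifiers are Euclidean linear classifiers with one extra coordinate. \citet{tabaghi} extended the notion to products. Their perceptron and support vector machine rest on an infinite-dimensional feature space, built from the Taylor series of $\asin$ and $\asinh$.

This raises a basic question. Does mixing curvatures produce new classifiers, or are they again Euclidean ones in suitable coordinates? The question can be asked of any nonlinear model \citep{bendavid}, and it asks whether the model has finite \emph{sign-rank}. The difficulty is that a feature map need not be smooth, continuous, or even the same for different samples. This freedom can be surprisingly powerful \citep{goos}, and it prevents a direct use of calculus.

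Our main result, Theorem~\ref{thm:main}, shows that for analytic models this freedom is locally useless. Near a generic point of the decision boundary, any representation in dimension $r$ can be replaced by an analytic one in the \emph{same} dimension. This remains true when we start from an ensemble of linear classifiers. Local sign-rank is therefore an analytic invariant of the boundary, and we can bound it by differentiation. We use this to answer the question above for both types of classifiers in \citep{tabaghi}, for all dimensions, curvatures, and weights (Theorems~\ref{thm:distance} and~\ref{thm:log}). In particular, no finite-dimensional feature space gives an exact linear representation of mixed-curvature classifiers. The same holds for networks with two hidden $\tanh$ units and bounded weights.

Section~\ref{sec:euclid} defines linear representations. Section~\ref{sec:analytic} states the main theorem and derives the test, and Section~\ref{sec:product} applies it to product space forms. The proof of the main theorem occupies the Appendix.

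\section{Linear Representations in Euclidean Space}\label{sec:euclid}
Let $\sgn(t)=1$ for $t>0$ and $\sgn(t)=-1$ otherwise. A function $F:X\times Y\to\R$ defines a family of classifiers, in which the parameter $y$ gives the data point $x$ the label $\sgn F(x,y)$.

\begin{definition}\label{def:edim}
An \emph{$(r,m)$-representation} of $F$ assigns to all finite sets $X_0\subseteq X$ and $Y_0\subseteq Y$ a function $H:\{-1,1\}^m\to\{-1,1\}$ and maps $u_i:X_0\to\R^r$, $v_i:Y_0\to\R^r$ such that
\[
\sgn F(x,y)=H\big(\sgn\ip{u_1(x)}{v_1(y)},\dots,\sgn\ip{u_m(x)}{v_m(y)}\big)
\quad\text{on }X_0\times Y_0 .
\]
The \emph{ensemble dimension} $\edim F$ is the least $r$ for which an $(r,m)$-representation exists with some finite $m$. The \emph{sign-rank} is the least $r$ for which one exists with $m=1$ and $H$ the identity.\footnote{The usual definition \citep{paturi} forbids zero inner products. This changes the value by at most one.}
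\end{definition}

The ensemble dimension is at most the sign-rank, and neither increases when we restrict the data or the parameters. The sign of a polynomial in $(x,y)$ is the sign of an inner product of monomial vectors. Hence $\edim F=\infty$ excludes every model of bounded size that applies arithmetic operations and comparisons to arbitrary encodings of $x$ and $y$. Such models include polynomial kernel machines of bounded degree and input dimension, decision trees, and ReLU networks.

\section{Linear Representations of Analytic Classifiers}\label{sec:analytic}
From now on, $X$ and $Y$ are open subsets of Euclidean spaces and $F$ is real-analytic. Manifolds are handled in charts. The \emph{regular boundary} $Z$ is the set of zeros of $F$ at which both partial differentials $d_xF$ and $d_yF$ are nonzero.

\begin{theorem}\label{thm:main}
Let $r\ge2$ and suppose that $\edim F\le r$. Then every point in a dense open subset of $Z$ has a neighborhood $B\times C$ with analytic maps $u:B\to\R^r$ and $v:C\to\R^r$ such that
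\begin{equation}\label{eq:analytic}
\ip{u(x)}{v(y)}=e(x,y)F(x,y)\quad\text{on }B\times C,
\end{equation}
where $e$ is analytic and positive.
\end{theorem}

Equation~\eqref{eq:analytic} is itself a linear representation, so the theorem gives a characterization.

\begin{corollary}
For $r\ge2$, consider three properties of a neighborhood $B\times C$: $F$ has ensemble dimension at most $r$ on it; $F$ has sign-rank at most $r$ on it; and \eqref{eq:analytic} holds on it. If one of these properties holds near a dense set of points of $Z$, then so do the other two.
\end{corollary}

The proof, given in Appendix~\ref{app}, has three stages. We first pass to a limit of the finite representations, with entries in a non-Archimedean field. An induction on the rank shows that a kernel which is nowhere close to rank one along $Z$ must decay there, at a rate that can be squared repeatedly. Next, this decay produces subspaces $U(x)$ and $V(y)$ that are exactly orthogonal on $Z$. They can be made continuous, and connectedness then forces their field of scalars to be $\R$. Finally, averaging along the boundary makes them smooth, and differentiating along it makes them analytic.

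\medskip\noindent{\bf Related work.}
Counting shows that most families of small Vapnik-Chervonenkis (VC) dimension have large sign-rank \citep{bendavid,amy}, but it does not decide any given family. The classical bounds for explicit matrices use the VC dimension, Forster's method \citep{forster}, or the absence of large monochromatic rectangles \citep{apprs}. \citet{hhptz} proved that all three give only constants when large rectangles exist. Our examples are of this kind. They are definable in an o-minimal structure \citep{vdd}, so they have finite VC dimension \citep{laskowski} and large rectangles \citep{cs}. Recent work studies sign-rank under intersection \citep{bmt,bj} and through topology \citep{fhv}. Theorem~\ref{thm:main} concerns smooth points of the boundary, and it also applies to Boolean combinations. The passage from Baire continuity to continuity and then to smoothness follows the pattern of the regularity theory of functional equations \citep{jarai}. Our propagation of derivatives along the boundary is modeled on the use of Segre varieties by \citet{webster}.

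\subsection{A Test for Classifiers with a Bias}
Let $F(x,y)=G(x,w)-b$ with $y=(w,b)$ and $b\in\R$, and suppose that $d_xG$ vanishes nowhere. The \emph{bisector} of two data points is the set of parameters $\{w:G(x_0,w)=G(x_1,w)\}$. Finite dimension forces bisectors to satisfy algebraic equations.

\begin{proposition}\label{prop:test}
If $\edim F<\infty$, there is a point $(x_0,w_0)$ with the following property. Let $x_1$ be sufficiently close to $x_0$, and suppose that their bisector contains $w_0$ but no neighborhood of it. Then some polynomial $h(w)$ in finitely many of the derivatives $\partial_x^\beta G(x_0,w)$, $|\beta|\ge1$, vanishes on the bisector near $w_0$ without vanishing identically near $w_0$.
\end{proposition}
\begin{proof}
Take a point $(x_0,w_0,b_0)$ given by Theorem~\ref{thm:main}. Shrink $B$ and choose a ball $\Omega$ around $w_0$ so that, for $w\in\Omega$, the parameter $y_w=(w,G(x_0,w))$ lies in $C$ and the hypersurface $L_w=\{x\in B:G(x,w)=G(x_0,w)\}$ is connected.

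The vector fields $D_{ij}=(\partial_iG)\partial_j-(\partial_jG)\partial_i$ span the tangent spaces of $L_w$. By analyticity, the span $E(w)$ of $u(L_w)$ is the span of the vectors $Du(x_0)$, where $D$ ranges over all words in the $D_{ij}$, including the empty word. The entries of these vectors are polynomials in the derivatives $\partial_x^\beta G(x_0,w)$, $|\beta|\ge1$.

Let $k=\max_{w\in\Omega}\dim E(w)$. Choose $k$ words whose vectors are independent for some $w$, and hence for a dense open set of $w$. Form a matrix from these $k$ vectors and $u(x_1)$. On the bisector we have $x_1\in L_w$, so the matrix has rank at most $k$. Off the bisector, $v(y_w)$ is orthogonal to $E(w)$ but not to $u(x_1)$, by \eqref{eq:analytic}. The rank is therefore $k+1$ for generic $w$, and we take for $h$ a minor of order $k+1$ that is not identically zero.
\end{proof}

We will use the fact that $t$, $e^{\mu t}$, and $e^{\nu t}$ are algebraically independent functions when $\mu,\nu\in\mathbb C\setminus\{0\}$ and $\mu/\nu\notin\mathbb Q$. It holds because distinct functions of the form $t^je^{\lambda t}$ are linearly independent.

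\begin{corollary}
The networks $F=c\tanh(a\xi)+\tanh(s)-b$, with data $(\xi,s)\in(1,2)^2$ and weights $(a,c)\in(1,2)^2$, have infinite ensemble dimension.
\end{corollary}
\begin{proof}
Otherwise, apply Proposition~\ref{prop:test} with $x_1$ on the level curve of $G(\cdot,w_0)$ through $x_0$ and $\xi_1/\xi_0$ irrational. The function $h$ is a nonzero polynomial in $a$, $\tanh(a\xi_0)$, and $c$. On the bisector, $c$ is a nonzero constant divided by $\tanh(a\xi_1)-\tanh(a\xi_0)$. These three functions of $a$ are algebraically independent, a contradiction.
\end{proof}

\section{Linear Classifiers in Product Space Forms}\label{sec:product}
Let $\M=S_1\times\dots\times S_K$, where each $S_k$ is a Euclidean, spherical, or hyperbolic space of dimension at least two, with a weight $\alpha_k>0$. We merge Euclidean factors, so that there is at most one. Rescaling points and parameters reduces the curvatures to $0$ and $\pm1$ without changing the families below. Spheres are unit spheres, and hyperbolic spaces are given in the hyperboloid model. We write $\ip{\cdot}{\cdot}_k$ for the Lorentzian product if $S_k$ is hyperbolic, and for the dot product otherwise.

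\subsection{Classifiers Defined by Signed Distances}
Let $\sigma_k(t)$ be $t$, $\sin t$, or $\sinh t$ according to whether $S_k$ is Euclidean, spherical, or hyperbolic. If $\ip{w_k}{w_k}_k=1$, the signed distance from $x_k$ to the hyperplane $w_k^\perp$ is $\sigma_k^{-1}(\ip{w_k}{x_k}_k)$. The product space classifiers of \citet{tabaghi} are defined by
\begin{equation}\label{eq:distance}
F(x,(w,b))=\sum_{k=1}^K\alpha_k\,\sigma_k^{-1}\big(\ip{w_k}{x_k}_k\big)-b .
\end{equation}

\begin{theorem}\label{thm:distance}
The family \eqref{eq:distance} has finite ensemble dimension if and only if all factors have the same curvature sign and all ratios $\alpha_k/\alpha_l$ are rational. In particular, its sign-rank is infinite whenever $\M$ has two different curvature signs.
\end{theorem}
\begin{proof}
Suppose that the condition holds. Write $\sigma=\sigma_k$ and
\[
\tau=\sum_k q_k\,\sigma^{-1}(\ip{w_k}{x_k}_k),\qquad q_k=\frac{\alpha_k}{\alpha_1+\dots+\alpha_K}\in\mathbb Q .
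\]
By the addition formulas, $\sigma(\tau)$ is a semialgebraic function of $(x,w)$. Since $\sigma$ increases on the range of $\tau$, the label is $\sgn(\sigma(\tau)-c)$ for a number $c$ depending only on $b$. It is thus a fixed Boolean combination of polynomial inequalities in $(x,w,c)$, and $\edim F<\infty$.

Conversely, suppose that $\edim F<\infty$ and that the condition fails for the first two factors. We restrict to charts in which $|\ip{w_k}{x_k}_k|<1$ for the spherical factors, so that the sum $G$ in \eqref{eq:distance} is analytic and $d_xG\ne0$. Let $(x_0,w_0)$ be given by Proposition~\ref{prop:test}. For $k=1,2$, choose $x_{1,k}\ne x_{0,k}$ close to $x_{0,k}$ with $\ip{w_{0,k}}{x_{1,k}-x_{0,k}}_k=0$. This is possible because $\dim S_k\ge2$. Put $x_{1,k}=x_{0,k}$ for $k>2$. The bisector is $\alpha_1g_1(w_1)+\alpha_2g_2(w_2)=0$, where
\[
g_k(w_k)=\sigma_k^{-1}(\ip{w_k}{x_{1,k}}_k)-\sigma_k^{-1}(\ip{w_k}{x_{0,k}}_k).
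\]
We have $g_k(w_{0,k})=0$. The differential of $g_k$ at this point is a nonzero multiple of $\ip{\cdot}{x_{1,k}-x_{0,k}}_k$. It is nonzero on the tangent space $w_{0,k}^\perp$, on which the product is nondegenerate.

Recall that a Nash function is one that is both analytic and algebraic. The functions $z_k=\sigma_k(g_k)$ are Nash, so we can complete them to Nash coordinates $(z_1,z_2,z')$ near $w_0$. All derivatives $\partial_x^\beta G(x_0,w)$ with $|\beta|\ge1$ are Nash in $w$, and hence so is the function $h$ of Proposition~\ref{prop:test}. Fix $z'$ so that $h(\cdot,\cdot,z')$ is not identically zero. Its zeros then lie on an algebraic curve. They include
\[
z_1=\sigma_1(t/\alpha_1),\qquad z_2=-\sigma_2(t/\alpha_2)
\]
for small $t$, so these two functions of $t$ are algebraically dependent. But $\sigma_k(t/\alpha_k)$ is a nonconstant rational function of $t$, $e^{it/\alpha_k}$, or $e^{t/\alpha_k}$, according to the type of $S_k$. The two functions are therefore independent if the types differ, or if they agree and $\alpha_1/\alpha_2$ is irrational. This is a contradiction.
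\end{proof}

\subsection{Classifiers Defined by the Logarithmic Map}
\citet{tabaghi} also define linear classifiers on a general manifold, by a base point $p$ and a normal vector $w\in T_p\M$. On a product with Riemannian metric $\sum_k\alpha_kg^k$, this gives
\begin{equation}\label{eq:log}
F(x,(p,w))=\sum_{k=1}^K\alpha_k\,g^k_{p_k}\big(w_k,\log_{p_k}x_k\big).
\end{equation}
At antipodal points we set the logarithm to zero. Here there are no exceptional weights.

\begin{theorem}\label{thm:log}
The family \eqref{eq:log} has finite ensemble dimension, or finite sign-rank, if and only if $K=1$.
\end{theorem}
\begin{proof}
For $K=1$, the label is $\sgn\ip{w}{x}_1$ in the curved case and $\sgn\ip{w}{x-p}$ in the Euclidean case. The sign-rank is then at most $\dim\M+1$.

Let $K\ge2$, with $S_1$ curved. We pass to a subfamily, padding all vectors with zeros and taking $w_k=0$ for $k>2$. In $S_2$, fix $p_2$, an orthonormal frame at $p_2$, and a small $\varepsilon>0$. Take $\log_{p_2}x_2=(\xi,\varepsilon)$ with $|\xi|<\varepsilon$, and $\alpha_2w_2=(\omega,-b/\varepsilon)$ with $\omega>0$. In $S_1$, put $n(c)=\sqrt{|1-c^2|}$ and take
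\[
p_1=(t,n(t),0),\qquad x_1=(\kappa,0,n(\kappa)),\qquad \alpha_1w_1=(0,0,1).
\]
Here $\kappa,t\in(0,1)$ in the spherical case and $\kappa,t>1$ in the hyperbolic case. If $\theta$ is the distance from $p_1$ to $x_1$, then $\kappa t$ equals $\cos\theta$ or $\cosh\theta$, and the third coordinate of $\log_{p_1}x_1$ is $n(\kappa)\theta/\sigma_1(\theta)$. Thus
\[
F=n(\kappa)\Lambda(\kappa t)+\omega\xi-b,
\]
where $\Lambda(c)=\acos(c)/n(c)$ for $c<1$ and $\Lambda(c)=\acosh(c)/n(c)$ for $c>1$. These formulas define one analytic function on $(-1,\infty)$, and $(1-c^2)\Lambda'=c\Lambda-1$.

Suppose that $\edim F<\infty$, and apply Proposition~\ref{prop:test} with data $(\kappa,\xi)$ and parameters $(t,\omega)$. The function $\kappa\mapsto n(\kappa)\Lambda(\kappa t_0)$ is not constant. We can therefore choose the second point on the level curve through $(\kappa_0,\xi_0)$ with $\kappa_1>\kappa_0$ and $\xi_1\ne\xi_0$. The function $h$ is a nonzero polynomial in $\omega$ over the field $\R(t,\Lambda(\kappa_0t))$. It vanishes at
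\[
\omega=\frac{n(\kappa_1)\Lambda(\kappa_1t)-n(\kappa_0)\Lambda(\kappa_0t)}{\xi_0-\xi_1},
\]
so $\Lambda(\kappa_1t)$ is algebraic over that field. Continuing analytically to $t=0$, we find that $\asin(\kappa_1t)$ is algebraic over $\R(t,\asin(\kappa_0t))$. Clear denominators and substitute $t=\sin(\varphi)/\kappa_1$. We obtain $\sum_jc_j(\varphi)\varphi^j=0$, where the $c_j$ are not all zero. Since $\kappa_0<\kappa_1$, the $c_j$ are analytic and $2\pi$-periodic on $\R$. Evaluating at the points of $\varphi+2\pi\mathbb Z$ shows that they all vanish, a contradiction.
\end{proof}

\noindent{\bf Remark.}
These results concern exact labels. They do not prevent approximation on bounded data with a fixed margin, and the proof gives no rate at which the dimension grows with the sample size. In the finite case of Theorem~\ref{thm:distance} with $K\ge2$, we do not decide whether a single linear classifier can replace the ensemble globally.

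\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app}
The points at which the conclusion holds form an open subset of $Z$, and the hypothesis passes to open subsets of $X$ and $Y$. It therefore suffices to find one such point. We may assume that $d_xF$ and $d_yF$ vanish nowhere and that $Z=F^{-1}(0)$ is nonempty. Balls are always open and nonempty.

\subsection{Leaves and Orthogonal Pairs}
A \emph{box} is a product $B\times C$ of open sets that meets $Z$. The \emph{leaves} are the hypersurfaces $Z_y=\{x:F(x,y)=0\}$ and $Z^x=\{y:F(x,y)=0\}$. Both projections of $Z$ are submersions. In particular, the set of $y$ whose leaf meets a given open set is open.

We call $Z$ \emph{curved} at $(x,y)$ if the mixed Hessian $d_xd_yF$ is nonzero on $\ker d_xF\times\ker d_yF$. Equivalently, the direction of $d_yF(\cdot,y)$ has nonzero differential along $Z_y$ at $x$.

Suppose that $Z$ is nowhere curved. Choose coordinates $x=(s,a)$ in which $Z$ is locally a graph $s=f(a,y)$. The direction of $d_yf$ is independent of $a$. Hence, locally, $f(a,y)=\tilde f(a,\psi(y))$, where $\psi=f(a_0,\cdot)$ and $\partial_\psi\tilde f\ne0$. Solving for $\psi$ gives a defining equation $\phi(x)-\psi(y)=0$ for $Z$, which yields \eqref{eq:analytic} with two features.

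Otherwise we shrink $X$ and $Y$ so that $Z$ is curved everywhere, and we assume this from now on. Two points $x,x'\in Z_y$ are \emph{transverse} if $d_yF(x,y)$ and $d_yF(x',y)$ are linearly independent. By curvature, every open piece of $Z_y$ contains a point transverse to finitely many given points of $Z_y$. For transverse points, the implicit function theorem gives an analytic map $\eta$ near $(x,x')$ with
\begin{equation}\label{eq:join}
\eta(x,x')=y,\qquad \tilde x,\tilde x'\in Z_{\eta(\tilde x,\tilde x')}.
\end{equation}
Consequently, every box $B\times C$ has \emph{joined balls} $B_1,B_2\subseteq B$: any $x_1\in B_1$ and $x_2\in B_2$ lie on a common leaf $Z_y$ with $y\in C$.

We identify a subspace $U$ with its orthogonal projection $\Pi_U$. This defines distances between subspaces and the regularity of subspace-valued maps.

\begin{definition}
An \emph{orthogonal pair} on a box $B\times C$ consists of continuous families $U(x)$, $x\in B$, and $V(y)$, $y\in C$, of subspaces of $\R^r$ such that $U(x)\perp V(y)$ holds on $Z$ but does not hold throughout any nonempty open subset of $B\times C$.
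\end{definition}

The theorem follows from two propositions.

\begin{proposition}\label{prop:exist}
If $\edim F\le r$, then some box carries an orthogonal pair.
\end{proposition}

\begin{proposition}\label{prop:regular}
If some box carries an orthogonal pair, then \eqref{eq:analytic} holds on some box.
\end{proposition}

We prove the first in Sections~\ref{sec:patch}--\ref{sec:cont} and the second in Section~\ref{sec:reg}.

\subsection{Patches}\label{sec:patch}
Choose increasing sequences of finite subsets of $X$ and of $Y$ with dense unions. Let $\widehat X$ and $\widehat Y$ be their ultraproducts along a nonprincipal ultrafilter on $\mathbb N$, and let $\K$ be the corresponding ultrapower of $\R$. A set or map is \emph{internal} if it is an ultraproduct of sets or maps. All subsets of $\widehat X$ and $\widehat Y$ used below, and all $\K$-valued functions on them, are internal.

We use transfer and countable saturation \citep{goldblatt}. The latter says that countably many internal sets have a common point whenever any finitely many of them do. It has the following consequence.
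\begin{itemize}
\item[(S)] If an internal set is partitioned into two countable intersections of internal sets, then both parts are internal.
\end{itemize}
Indeed, two finite subintersections are already disjoint, and so they equal the two parts.

Intersections with an ordinary open set are understood as intersections with its ultrapower. A subset of $\widehat X$ or $\widehat Y$ is \emph{dense in} an open set if it meets every ball in that set. It is \emph{large} if it is dense in some ball. A finite union of sets that are not large is not large.

A \emph{patch} is a pair $(S,T)$, with $S\subseteq\widehat X$ and $T\subseteq\widehat Y$, such that $S$ is dense in $B$ and $T$ is dense in $C$ for some box $B\times C$. A \emph{subpatch} is a patch $(S',T')$ with $S'\subseteq S$ and $T'\subseteq T$. We may replace $B$ and $C$ by the projections of $Z\cap(B\times C)$. Then every large subset of $S\cap B$ forms a patch with $T$, and symmetrically. In particular, a function of $x$ alone, or of $y$ alone, with finitely many values is constant on a subpatch.

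Let $B_1,B_2$ be joined balls, and let $S_i\subseteq S\cap B_i$ be large, say dense in a ball $D_i\subseteq B_i$. The parameters in $C$ whose leaves meet both $D_1$ and $D_2$ form a nonempty open set. We call its intersection with $T$ a \emph{bridge} between $S_1$ and $S_2$. A bridge is large, and each of its large subsets forms a patch with $S_1$ and also with $S_2$.

\begin{lemma}\label{lem:compare}
Let $(S,T)$ be a patch, $\phi:S\to\K$, and $\psi:T\to\K$. One of the relations $\phi(x)<\psi(y)$, $\phi(x)=\psi(y)$, $\phi(x)>\psi(y)$ holds throughout some subpatch.
\end{lemma}
\begin{proof}
Take joined balls $B_1,B_2$. Suppose first that, for some $c\in\K$, the set $\{\phi\le c\}$ has a large part in one ball and $\{\phi>c\}$ has a large part in the other. On a large subset of a bridge between these parts, either $\psi>c$ or $\psi\le c$. We pair this subset with the first or the second part, respectively.

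Otherwise, for every $c$, one of $\{\phi\le c\}$ and $\{\phi>c\}$ has no large part in $B_1\cup B_2$, and the other is dense there. Density can be tested on the countably many rational balls. By (S), the set of $c$ for which $\{\phi\le c\}$ is dense in $B_1\cup B_2$ is internal. By transfer, it contains a least element $c$ of $\phi(S)$. The set $\{\phi<c\}$ is empty or is the sublevel set of the preceding value, so it has no large part in $B_1$. Neither does $\{\phi>c\}$. Hence $\{\phi=c\}$ is dense in $B_1$. It remains to make the comparison of $\psi(y)$ with $c$ constant on a subpatch.
\end{proof}

A \emph{kernel of dimension $n$} is a function $A(x,y)=\ip{u(x)}{v(y)}$ with $u(x),v(y)\in\K^n$. For real $\varepsilon\in(0,1)$, it is \emph{$\varepsilon$-separable} on a patch if there are functions $\alpha(x)>0$ and $\beta(y)$ such that
\[
|A(x,y)-\alpha(x)\beta(y)|\le\varepsilon\,\alpha(x)|\beta(y)|
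\]
throughout the patch. The zero kernel is separable.

\begin{lemma}\label{lem:key}
Suppose that no box carries an orthogonal pair. Then for every $\varepsilon\in(0,1)$, every kernel of dimension at most $r$ on a patch is $\varepsilon$-separable on a subpatch.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:exist}, assuming Lemma~\ref{lem:key}]
An $(r,m)$-representation gives $m$ kernels of dimension $r$ on $(\widehat X,\widehat Y)$ whose signs determine $\sgn F$. If there were no orthogonal pair, $m$ applications of the lemma would make all of them $\frac12$-separable on one patch. Their signs would then depend only on $y$, and would be constant on a subpatch. But $F$ takes both signs on every box, and hence on every patch.
\end{proof}

To prove Lemma~\ref{lem:key}, take a counterexample of least dimension $n$, so that $1\le n\le r$. It is a kernel $A$ that is $\varepsilon$-separable on no subpatch of a patch $(S,T)$. We will construct an orthogonal pair. Since $A$ vanishes on no subpatch, we may assume that $u(x)$ and $v(y)$ are never zero. Positive rescaling preserves separability, so we take them to be unit vectors.

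\subsection{Decay Along the Boundary}
\noindent\emph{Step 1: Every rank-one component dominates $A$.}
Let $p,q\in\K^n$ with $\ip pq\ne0$. We claim that every subpatch has a further subpatch on which
\begin{equation}\label{eq:star}
|A(x,y)|\le\tfrac12|R(x,y)|,\qquad R(x,y)=\frac{\ip{u(x)}{p}\ip{q}{v(y)}}{\ip pq}.
\end{equation}
The kernel $A-R$ has dimension $n-1$, because $u-\ip up\,q/\ip pq$ lies in $p^\perp$. Put $\delta=\varepsilon/16$. By minimality of $n$, on a subpatch we have $A-R=\alpha\beta(1+\zeta)$ with $|\zeta(x,y)|\le\delta$. We may assume that each of $\beta$, $\ip up$, and $\ip qv$ is always positive, always zero, or always negative. If $\beta=0$, then $A=R$ is separable, which is excluded. So
\[
A=\alpha\beta(\tau+1+\zeta),\qquad \tau=R/(\alpha\beta).
\]
The ratio $\tau$ is a function of $x$ times a function of $y$. By Lemma~\ref{lem:compare}, we can fix its position relative to any finite list of real numbers. Thus, on a subpatch, either $|\tau|\ge1/\delta$ throughout, or $|\tau-c|\le\delta$ throughout for a real constant $c$.

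In the first case, $A$ equals $R$ up to relative error $2\delta$. In the second case, if $|1+c|\ge1/8$, then $A$ equals $(1+c)\alpha\beta$ up to relative error $16\delta$. Both are excluded. Hence $|1+c|<1/8$, so $|A|\le\frac14|\alpha\beta|$ and $|R|\ge\frac34|\alpha\beta|$. This proves \eqref{eq:star}.

\medskip\noindent\emph{Step 2: Small values spread.}
Fix joined balls $B_1,B_2$. In Steps 2--4, a \emph{test set} is a large subset of $S\cap B_1$ or of $S\cap B_2$. We say that $\theta\in\K_{>0}$ is \emph{attained} on a test set $S'$ if $\{x\in S':|A(x,y)|\le\theta\}$ is large for some $y\in T$.

Suppose that $|A(\cdot,y_0)|\le\theta$ on a test set $S_1$, and let $S_2$ be a test set in the other ball. Apply \eqref{eq:star} with $p=q=v(y_0)$ to $S_1$ and a bridge. We get a patch $(S_1',T')$, with $T'$ inside the bridge, on which $|A|\le\theta/2$. Pick $x_0\in S_1'$ and apply \eqref{eq:star} with $p=q=u(x_0)$ to $(S_2,T')$. This shows that $\theta/4$ is attained on $S_2$.

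It follows that the set $\Theta$ of attained values is the same for all test sets. It contains $1$, is closed upward, and is closed under halving. Moreover,
\begin{equation}\label{eq:spread}
\begin{gathered}
\text{if $\theta\in\Theta$, every subpatch whose first member is a test set}\\
\text{has a further subpatch on which $|A|\le\theta$.}
\end{gathered}
\end{equation}
To see this, shrink the first member to a large set on which $|A(\cdot,y_0)|\le\theta$ for some $y_0$, keeping a patch, and use \eqref{eq:star} with $p=q=v(y_0)$.

The set $\Theta$ is not internal. Otherwise, its closure properties and transfer would give $\Theta=\K_{>0}$. Taking $\theta$ below the least nonzero value of $|A|$ in \eqref{eq:spread}, we would find a subpatch on which $A=0$.

\medskip\noindent\emph{Step 3: A uniform lower bound.}
For every test set $S'$ there is $\theta(S')\in\Theta$ such that
\begin{equation}\label{eq:lower}
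\{x\in S':|A(x,y)|>\theta(S')\}\quad\text{is large for every }y\in T.
\end{equation}
Suppose not. Let $D_1,D_2,\dots$ be the rational balls inside a ball in which $S'$ is dense, and define the internal sets
\begin{align*}
I_j&=\{\theta>0:\ \exists y\in T\ \forall i\le j\ \exists x\in S'\cap D_i:\ |A(x,y)|\le\theta\},\\
J_j&=\{\theta>0:\ \forall y\in T\ \exists x\in S'\cap D_j:\ |A(x,y)|>\theta\}.
\end{align*}
By our supposition, every $\theta\in\Theta$ lies in $\bigcap I_j$ and not in $\bigcap J_j$. By saturation, every element of $\bigcap I_j$ is attained. Every value that is not attained lies in $\bigcap J_j$. Thus $\Theta=\bigcap I_j$ and $\K_{>0}\setminus\Theta=\bigcap J_j$. By (S), $\Theta$ is internal, contrary to Step 2.

\medskip\noindent\emph{Step 4: Squaring.}
Let $\theta_0=\theta(S\cap B_2)$. We show that $\theta\in\Theta$ implies $\theta^2/\theta_0\in\Theta$. Choose $y_0$ and a test set $S_1\subseteq B_1$ on which $|A(\cdot,y_0)|\le\theta$. By \eqref{eq:lower}, there is a test set $S_2\subseteq B_2$ on which $|A(\cdot,y_0)|>\theta_0$. Apply \eqref{eq:spread} to $S_2$ and a bridge between $S_1$ and $S_2$. We get $x_0\in S_2$ and a large subset $T'$ of the bridge on which $|A(x_0,\cdot)|\le\theta$. Now apply \eqref{eq:star} to $(S_1,T')$ with $p=v(y_0)$ and $q=u(x_0)$. On a subpatch,
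\[
|A(x,y)|\le\frac{|A(x,y_0)|\,|A(x_0,y)|}{|A(x_0,y_0)|}\le\frac{\theta^2}{\theta_0}.
\]
Consequently, $\Delta_0=\{\rho\in\K:0<\rho\le1,\ \rho\theta_0\in\Theta\}$ is closed under squaring, and hence under products.

\medskip\noindent\emph{Step 5: Normalization.}
By \eqref{eq:spread}, we may replace $(S,T)$ by a subpatch, with $S$ a test set, on which $|A|\le\theta_0$. Let $B\times C$ be a box for it in which every point of $B$ lies on a leaf $Z_y$, $y\in C$.

A real matrix of rank at most $r$ with entries in $[-1,1]$ factors through vectors in $[-1,1]^r$: express each row in a basis of rows of maximal volume. We replace $A$ by $A/(r\theta_0)$ and use this fact to write $A=\ip uv$ with $u,v\in\K^r$ and $\|u\|,\|v\|\le1$.

For each rational ball $D\subseteq B$, put $\rho_D=\min\{1,\theta(S\cap D)/(r\theta_0)\}\in\Delta_0$. Let $\Delta\subseteq\Delta_0$ be the countable set of finite products of these numbers and $1/2$. We have proved:
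\begin{itemize}
\item[(a)] For every $\theta\in\Delta$, every subpatch has a further subpatch on which $|A|\le\theta$.
\item[(b)] For every rational ball $D\subseteq B$ and every $y\in T$, the set $\{x\in S\cap D:|A(x,y)|>\rho_D\}$ is large.
\end{itemize}

\subsection{Limit Subspaces}
Let $\mathcal O$ consist of the elements of $\K$ bounded in absolute value by $1/\theta$ for some $\theta\in\Delta$. It is a convex subring. Its maximal ideal consists of the elements bounded by every $\theta\in\Delta$. The residue field $\F$ is real closed and contains $\R$, and every positive element of $\F$ exceeds the residue of some $\theta\in\Delta$. If $\F$ is Archimedean, then $\F=\R$. Otherwise its order topology is totally disconnected, since translates and dilates of the set of infinitesimals are open and closed and separate points.

\begin{lemma}\label{lem:limit}
After shrinking $B$ to a ball, there are a dense $G_\delta$ set $X_*\subseteq B$ and a continuous family $U(x)$, $x\in X_*$, of nonzero subspaces of $\F^r$ with the following property. If $W(y)=\sum_{x\in Z_y\cap X_*}U(x)$, then
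\begin{equation}\label{eq:nontrivial}
\text{for every $y\in C$ and every ball $D\subseteq B$, some $x\in D\cap X_*$ has $U(x)\not\subseteq W(y)$.}
\end{equation}
\end{lemma}
\begin{proof}
Call a ball $D$ \emph{$(k,\theta)$-thin} if $u(S\cap D)$ lies within distance $\theta$ of a $k$-dimensional subspace of $\K^r$. Let $k\le r$ be least such that, for every $\theta\in\Delta$, every ball in $B$ contains a $(k,\theta)$-thin ball. By (b), $k\ge1$. By minimality, we can shrink $B$ to a ball and choose $\rho\in\Delta$ so that $B$ contains no $(k-1,\rho)$-thin ball. Thus
\begin{equation}\label{eq:thick}
\{x\in S:\dist(u(x),L)>\rho\}\text{ is dense in $B$ whenever }\dim L<k .
\end{equation}

A \emph{frame} is a sequence of $k$ points of $S$ such that each vector $u(x)$ is at distance more than $\rho$ from the span of the preceding ones. By \eqref{eq:thick}, every ball in $B$ contains a frame. A unit vector in the span of a frame has coefficients $O_r(\rho^{-k})$. Below, $O(\theta)$ denotes a bound $c\theta$, with $c$ in $\mathcal O$ or $\F$ and independent of $\theta$. The span of any frame in a $(k,\theta)$-thin ball is within $O(\theta)$ of the subspace of that ball. Hence, if a $(k,\theta)$-thin ball meets a $(k,\theta')$-thin ball and $\theta'\le\theta$, their subspaces are within $O(\theta)$.

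Let $X_*$ consist of the points that lie in a $(k,\theta)$-thin ball in $B$ for every $\theta\in\Delta$. It is a dense $G_\delta$ set. For $x\in X_*$, saturation gives a subspace of $\K^r$ that, for every $\theta\in\Delta$, is within $O(\theta)$ of the subspaces of the $(k,\theta)$-thin balls containing $x$. Reduce its projection matrix to $\F$ to define $U(x)$. On a $(k,\theta)$-thin ball, $U$ varies by $O(\theta)$. So $U$ is continuous.

Suppose that \eqref{eq:nontrivial} fails for $y$ and a ball $D$, which we may take to be rational. Choose $x_1,\dots,x_l\in Z_y\cap X_*$ with $W(y)=\sum_iU(x_i)$. Let $\theta\in\Delta$, and choose $(k,\theta)$-thin balls $D_i\ni x_i$. Let $T'$ be the part of $T$ in the open set of parameters in $C$ whose leaves meet every $D_i$.

We build a frame in each $D_i$, one point at a time. By \eqref{eq:thick}, the admissible next points are dense in $D_i$, so they form a patch with $T'$. Apply (a), choose the next point from the first member of the resulting subpatch, and replace $T'$ by its second member. After $kl$ steps, choose $y'\in T'$. Then $|A(\cdot,y')|\le\theta$ on all $l$ frames.

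The residue of $v(y')$ therefore has a projection of norm $O(\theta)$ on each $U(x_i)$, and hence on their sum $W(y)$. By our supposition, the same bound holds on $U(x)$, uniformly for $x\in D\cap X_*$. Thus $|A(\cdot,y')|=O(\theta)$ on the $(k,\theta)$-thin balls around these points. These balls cover a dense open subset of $D$. For small $\theta\in\Delta$, this contradicts (b).
\end{proof}

\subsection{Continuity on an Open Set}\label{sec:cont}
We now remove the exceptional set $B\setminus X_*$. We use the following observation over $\F$. The dimension of a sum of subspaces cannot decrease under small perturbations, and the sum varies continuously as long as its dimension is constant. Taking orthogonal complements gives the corresponding statement for intersections.

Choose $y_0\in C$ maximizing $\dim W(y_0)$, and $x_1,\dots,x_l\in Z_{y_0}\cap X_*$ with $W(y_0)=\sum_iU(x_i)$. Choose $x_0\in Z_{y_0}\cap B$ transverse to all of them. Take small balls $D_i\ni x_i$ in $B$, for $0\le i\le l$, and shrink $C$ around $y_0$ so that:
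\begin{itemize}
\item $\dim\sum_{i\ge1}U(x_i')\ge\dim W(y_0)$ whenever $x_i'\in D_i\cap X_*$;
\item every leaf $Z_y$, $y\in C$, meets every $D_i$, and its points in $D_0$ are transverse to its points in $D_1,\dots,D_l$.
\end{itemize}
Call $y\in C$ \emph{good} if $X_*$ is dense in $Z_y\cap D_i$ for every $i\ge1$. For good $y$, maximality gives $W(y)=\sum_iU(x_i')$ for any choice of $x_i'\in Z_y\cap D_i\cap X_*$. Nearby good parameters admit nearby choices. So $W$ is continuous on the set of good parameters.

For \emph{every} $x\in D_0$, the good parameters are dense in $Z^x\cap C$. To see this, consider for $i\ge1$ the manifold
\[
N_i=\{(y,x'):y\in Z^x\cap C,\ x'\in Z_y\cap D_i\}.
\]
By transversality, its projection to $x'$ is a submersion, so the preimage of $X_*$ is comeager in $N_i$. Its projection to $Z^x\cap C$ is also a submersion. The Kuratowski--Ulam theorem says that a comeager subset of a product of Euclidean open sets has comeager sections over a comeager set of base points \citep{oxtoby}. Applied in countably many charts, it shows that the good parameters are comeager in $Z^x\cap C$.

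On the nonempty open set of $x\in D_0$ with $Z^x\cap C\ne\emptyset$, define
\[
\widetilde U(x)=\bigcap\{W(y):y\in Z^x\cap C\text{ good}\}.
\]
It contains $U(x)$ when $x\in X_*$. Choose $x$ minimizing $\dim\widetilde U(x)$, and finitely many good parameters that realize the intersection. For $x'$ near $x$, there are good parameters on $Z^{x'}$ near these. Their subspaces have an intersection of no larger dimension, which equals $\widetilde U(x')$ by minimality. So the minimizers form an open set, and $\widetilde U$ is continuous at each of them. Let $B'$ be a ball of minimizers.

By \eqref{eq:nontrivial}, $\widetilde U$ is not constant on $B'$. Since $B'$ is connected, $\F$ cannot be totally disconnected. Hence $\F=\R$.

Finally, let $\widetilde W(y)=\sum_{x\in Z_y\cap B'}\widetilde U(x)$ for $y\in C$. It is nonzero and continuous on the open set $C'$ where its dimension is maximal. Put $V=\widetilde W^\perp$. Then $\widetilde U\perp V$ on $Z\cap(B'\times C')$. Good parameters are dense in $C$, and they satisfy $\widetilde W(y)\subseteq W(y)$. By \eqref{eq:nontrivial}, orthogonality does not hold throughout any nonempty open set. So $(\widetilde U,V)$ is an orthogonal pair. This proves Lemma~\ref{lem:key} and Proposition~\ref{prop:exist}. \qed

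\subsection{Proof of Proposition~\ref{prop:regular}}\label{sec:reg}
We use two standard facts about the Sobolev spaces $H^s$, $s\ge0$.

\begin{fact}\label{fact:radon}
Suppose that $d_xF,d_yF\ne0$ and that $Z$ is curved everywhere. For $\chi\in C_c^\infty(X)$, the operator
\[
\mathcal Rf(y)=\int_{Z_y}\frac{\chi(x)f(x)}{\|d_xF(x,y)\|}\,d\mathrm{vol}(x)
\]
maps $H^s_{\rm loc}$ to $H^{s+1/2}_{\rm loc}$.
\end{fact}
This is a case of \citet[Theorem~4.3.2]{hormander}. Put $N=\dim X+\dim Y$. The operator $\mathcal R$ is a Fourier integral operator of order $\frac12-\frac N4$, associated with the conormal bundle of $Z$. This bundle projects submersively to $X$ and $Y$. By curvature, its projections to $T^*X$ and $T^*Y$ have ranks at least $\dim X+2$ and $\dim Y+2$. The cited theorem then gives local $L^2$ continuity up to order $1-\frac N4$, and composing with elliptic operators gives the statement.

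\begin{fact}[{\citealp[Section~2.8]{bcd}}]\label{fact:compose}
If a matrix-valued function $M$ is continuous and lies in $H^s_{\rm loc}$, and $\Phi$ is smooth near its range, then $\Phi(M)\in H^s_{\rm loc}$.
\end{fact}

We will repeatedly shrink the box and enlarge $U$ or $V$, keeping orthogonality on $Z$. The result is again an orthogonal pair, because enlarging subspaces creates no new orthogonality.

\medskip\noindent\emph{Smoothness.}
Suppose that $\Pi_U\in H^s_{\rm loc}$, which holds initially with $s=0$. Choose $\chi\in C_c^\infty(B)$, $\chi\ge0$, such that $\{\chi>0\}\times C$ is a box. The matrix $M=\mathcal R\Pi_U$ is continuous and positive semidefinite, and it lies in $H^{s+1/2}_{\rm loc}$ by Fact~\ref{fact:radon}. The kernel of $M(y)$ consists of the vectors orthogonal to $U(x)$ for all $x\in Z_y$ with $\chi(x)>0$, so it contains $V(y)$. On the open set where $M$ has maximal rank, $\Pi_{\ker M}$ is locally a spectral projection that depends smoothly on $M$. Replace $V$ by $\ker M$ there, and $B$ by $\{\chi>0\}$. By Fact~\ref{fact:compose}, we now have $\Pi_V\in H^{s+1/2}_{\rm loc}$. We alternate the roles of $x$ and $y$ finitely many times. By the Sobolev embedding theorem, we reach an orthogonal pair of class $C^{2r}$.

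\medskip\noindent\emph{Analyticity.}
Write $Z$ locally as a graph $s=f(a,y)$, where $x=(s,a)$. At a point of $Z$, let $E_j$ be the span of the columns of $\partial_a^\beta[\Pi_U(f(a,y),a)]$ for $|\beta|\le j$. Shrink the box so that $E_0,\dots,E_r$ have constant dimensions and the leaves $Z_y$ are connected graphs. Since $E_0\ne0$, we have $E_j=E_{j+1}$ for some $j<r$. This subspace is constant along each leaf. Its orthogonal complement $V_1(y)$ contains $V(y)$, so $(U,V_1)$ is an orthogonal pair.

Let $J^j$ denote the list of derivatives of order at most $j$. We shrink the box so that a fixed selection of the columns above is a basis of $E_j$. Then
\begin{equation}\label{eq:jet}
\Pi_{V_1}(y)=\Phi\big(J^r\Pi_U(x),x,y\big)\quad\text{on }Z,
\end{equation}
with $\Phi$ analytic. Substituting $x=(f(a,y),a)$ and differentiating in $y$, we find that $V_1$ is of class $C^r$ and that
\[
J^r\Pi_{V_1}(y)=\Phi_1\big(J^{2r}\Pi_U(x),x,y\big)\quad\text{on }Z,
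\]
with $\Phi_1$ analytic. The same construction with $x$ and $y$ exchanged gives an orthogonal pair $(U_1,V_1)$ on a smaller box, and an analytic $\Psi$ with $\Pi_{U_1}(x)=\Psi(J^r\Pi_{V_1}(y),x,y)$ on $Z$.

Choose transverse points $x_0,x_1$ on a leaf in this box, and put $y(x)=\eta(x_0,x)$ as in \eqref{eq:join}. For $x$ near $x_1$,
\[
\Pi_{U_1}(x)=\Psi\Big(\Phi_1\big(J^{2r}\Pi_U(x_0),x_0,y(x)\big),\,x,\,y(x)\Big).
\]
The point $x_0$ is fixed, so $U_1$ is analytic near $x_1$. Applying the construction of \eqref{eq:jet} to $U_1$ gives an analytic orthogonal pair, which we restrict to a connected box.

Choose columns $u(x)$ and $v(y)$ of its two projection matrices so that $A=\ip uv$ is not identically zero. The function $A$ is analytic and vanishes on $Z$. Let $s$ be a coordinate of $x$ with $\partial_sF\ne0$, and let $j\ge1$ be least such that $\partial_s^jA$ is not identically zero on $Z$. Then $\ip{\partial_s^{j-1}u}{v}$ vanishes on $Z$ and has nonzero $s$-derivative at some point of $Z$. Near this point, its quotient by $F$ is analytic and nonzero. Changing the sign of $v$ if necessary gives \eqref{eq:analytic}. This proves Proposition~\ref{prop:regular} and Theorem~\ref{thm:main}. \qed

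\end{document}
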